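# Core Sets for Minimum Volume Enclosing Ellipsoids from a Single Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the core set theorem of Kumar and Yıldırım for the minimum volume enclosing ellipsoid (MVEE) of a set $S$ of $n$ points that affinely span $\mathbb{R}^d$. The proof rests on one elementary inequality comparing an MVEE with an arbitrary ellipsoid. A single exchange of points then shows that, for every $\epsilon>0$, some $X\subseteq S$ with $|X|\le\lceil 6d+4d/\epsilon\rceil$ satisfies $S\subseteq(1+\epsilon)\mathrm{MVEE}(X)$. The same inequality gives the algorithmic part of the theorem. For $0<\epsilon\le1$ and $\alpha=d\log d+d/\epsilon$, column generation with Khachiyan's algorithm as a subroutine finds a core set of size $O(\alpha)$ and a $(1+\epsilon)$-approximation to $\mathrm{MVEE}(S)$ in $O(nd^2\alpha+\alpha^{4.5}\log\frac{\alpha}{\epsilon})$ operations in the real number model.

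## 1 Introduction

We consider the problem of approximating $\mathrm{MVEE}(S)$, the unique ellipsoid of least volume containing a set $S$ of $n$ points that affinely span $\mathbb{R}^d$. Every ellipsoid can be written as

$$E=\{z\in\mathbb{R}^d: r_E(z)\le1\},\qquad r_E(z):=|Az-b|, \tag{1}$$

where $A$ is symmetric positive definite, $b\in\mathbb{R}^d$, and $|\cdot|$ is the Euclidean norm. Its volume is $\operatorname{vol}B/\det A$, where $B$ is the unit ball. We write $\lambda E=\{z:r_E(z)\le\lambda\}$ for the dilate of $E$ about its center. Neither $r_E(z)$ nor a ratio of volumes depends on the choice of affine coordinates.

An ellipsoid is a *$(1+\epsilon)$-approximation* to $\mathrm{MVEE}(S)$ if it contains $S$ and has volume at most $(1+\epsilon)^d\operatorname{vol}\mathrm{MVEE}(S)$. An affinely spanning subset $X\subseteq S$ is a *core set* if $(1+\epsilon)\mathrm{MVEE}(X)$ is such an approximation. Since $X\subseteq S$, the volume condition is automatic, and the definition reduces to

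$$S\subseteq(1+\epsilon)\mathrm{MVEE}(X). \tag{2}$$

Kumar and Yıldırım [10, Theorems 3.2 and 3.3] proved that a core set of size $O(\alpha)$ exists, where $\alpha=d\log d+d/\epsilon$, and that it can be computed, along with a $(1+\epsilon)$-approximation, in $O(nd^2\alpha+\alpha^{4.5}\log\frac\alpha\epsilon)$ operations.¹ They lift the points to $\mathbb{R}^{d+1}$, pass to the dual determinant maximization problem, and estimate the effect of a rank-one step in that problem. They then divide the iterations into rounds of increasing accuracy.

Later work [11, 14, 13] gave faster first-order methods for the same dual problem. It measures a subset by the volume condition

$$\operatorname{vol}\mathrm{MVEE}(S)\le(1+\epsilon)^d\operatorname{vol}\mathrm{MVEE}(X). \tag{3}$$

The simplest earlier argument we know is that of Bhaskara, Mahabadi and Vakilian [4, Theorem 4.2], who build on Madan et al. [12] and obtain (3) with $O(d/\epsilon)$ points. They treat centrally symmetric sets, to which the general case is reduced by lifting, and combine a determinant formula for swaps, an average of leverage scores, and a Lagrangian bound. For $d\ge2$, condition (3) is strictly weaker than (2): take $X=\{\pm e_1,\dots,\pm e_d\}$ and $S=X\cup\{(1+\epsilon)^de_1\}$.

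In this paper, we prove both parts of the theorem of [10], in the form (2), by working directly with ellipsoids in $\mathbb{R}^d$. No lifting, dual program, determinant update or division into rounds is needed. The main tool is Lemma 2.2. It implies in a few lines that, for $k=\lceil6d+4d/\epsilon\rceil$, a $k$-point subset with the largest MVEE is a core set. This removes the $d\log d$ term from the existence statement. The same lemma bounds the progress of column generation and the error from solving its subproblems inexactly. Apart from standard facts, the only result we quote is the cost of Khachiyan's subroutine [9], which is part of the algorithm in [10].

Several ingredients have precedents. Exchanging points to obtain small core sets is an idea of Bădoiu and Clarkson [1] for balls, and Clarkson [5] discards points of small weight in the Frank–Wolfe setting. Swaps are also the method of [4, 12]. Lemma 2.2 is a quantitative form of the usual proof that John's conditions imply optimality (see Ball [2]), and related stability estimates appear in [7, 15]. The initial set is that of Betke and Henk [3], as in [10]. Counting iterations by the reciprocal of the optimality gap goes back to Frank and Wolfe [6]. Our contribution is the derivation of the whole theorem from the one inequality.

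Section 2 proves the inequality. Section 3 deduces the core set result and analyzes the algorithm, and Section 4 closes with some remarks.

¹ The abstract and the final section of [10] display other dependences on $\epsilon$. We use the bounds stated in its theorems. All logarithms are natural.

## 2 Optimality Conditions and an Inequality

The following is in force throughout.

**Assumption 2.1** *The affine hull of $S$ is $\mathbb{R}^d$.*

We begin with John's classical conditions [8], and include the standard proof for completeness.

**Lemma 2.1** *If $X$ is finite and $\mathrm{MVEE}(X)=B$, then there are weights $u_x\ge0$, $x\in X$, with*

$$\sum_x u_x=1,\qquad \sum_x u_x\,x=0,\qquad \sum_x u_x\,xx^T=\frac1d I. \tag{4}$$

**Proof.** Otherwise a hyperplane strictly separates $(I/d,0)$ from the pairs $(xx^T,x)$. Thus there are a symmetric matrix $H$, a vector $c$ and a number $\lambda$ with $x^THx-c^Tx<\lambda<\operatorname{tr}H/d$ for all $x\in X$. Put $G=H-\lambda I$. Then $\operatorname{tr}G>0$, and $x^TGx-c^Tx<0$ for each $x\in X$ with $|x|=1$. For small $t>0$ and all $x\in X$, it follows that

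$$|(I+tG)x-tc|^2=|x|^2+2t(x^TGx-c^Tx)+O(t^2)<1,$$

while $\det(I+tG)>1$. So an ellipsoid smaller than $B$ contains $X$, a contradiction. ∎

We measure how far an ellipsoid $E$ is from an ellipsoid $F$ by the least number $\sigma=\sigma(E,F)$ such that

$$|r_E(z)-r_F(z)|\le\sigma\max\{1,r_F(z)\}\qquad\text{for all }z\in\mathbb{R}^d. \tag{5}$$

**Lemma 2.2** *Let $X$ be a finite affinely spanning set and let $F=\mathrm{MVEE}(X)$. There are weights $u_x\ge0$, $x\in X$, with sum $1$ such that every ellipsoid $E$ satisfies*

$$\sigma(E,F)^2\le4\log\frac{\operatorname{vol}E}{\operatorname{vol}F}+2d\sum_{x\in X}u_x\big(r_E(x)^2-1\big). \tag{6}$$

*In particular,*

$$\sigma(E,F)^2\le4\log\frac{\operatorname{vol}E}{\operatorname{vol}F}\qquad\text{if }E\supseteq X. \tag{7}$$

**Proof.** Choose coordinates in which $F=B$, take the weights from (4), and write $E$ as in (1). Then $\sum_xu_xr_E(x)^2=\operatorname{tr}(A^2)/d+|b|^2$. If $a_1,\dots,a_d$ are the eigenvalues of $A$, half of the right-hand side of (6) is therefore

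$$\sum_i(a_i^2-1-2\log a_i)+d|b|^2\ \ge\ \sum_i(a_i-1)^2+|b|^2\ \ge\ \tfrac12\big(\|A-I\|+|b|\big)^2.$$

Here we used $\log a\le a-1$, and $\|\cdot\|$ is the operator norm. By the triangle inequality, $\big||Az-b|-|z|\big|\le\|A-I\|\,|z|+|b|$. Hence $\sigma(E,F)\le\|A-I\|+|b|$, which proves (6). If $E\supseteq X$, the sum in (6) is nonpositive, which gives (7). ∎

## 3 Core Sets and the Column Generation Algorithm

This section proves the two parts of the theorem. The existence part, Theorem 3.1, can be read at once, since it uses only Lemma 2.2. Sections 3.1 and 3.2 prepare for the algorithmic part, Theorem 3.2.

Given $m$ affinely spanning points and $0<\tau<1$, Khachiyan's algorithm [9] finds an enclosing ellipsoid whose volume is at most $1+\tau$ times the minimum. It uses $O(m^{3.5}\log\frac m\tau)$ operations in the real number model. Algorithm 1 below is the method of [10], with the subroutine's tolerance made explicit and the stopping threshold lowered to allow for it. We take $0<\epsilon\le1$, since an output for $\epsilon=1$ is valid for every larger $\epsilon$.

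**Algorithm 1** Computes a core set and a $(1+\epsilon)$-approximation to $\mathrm{MVEE}(S)$

1. Set $\eta\leftarrow\epsilon/8$ and $X\leftarrow X_0$, where $X_0$ is given by Lemma 3.1.
2. Use Khachiyan's algorithm to find $E\supseteq X$ with $\operatorname{vol}E\le(1+\eta^2/4)\operatorname{vol}\mathrm{MVEE}(X)$.
3. Find $p\in S$ maximizing $r_E(p)$.
4. If $r_E(p)\le1+\epsilon/2$, return $X$ and $(1+\epsilon/2)E$.
5. Set $X\leftarrow X\cup\{p\}$ and go to step 2.

By (7), the ellipsoid found in step 2 satisfies

$$\sigma(E,\mathrm{MVEE}(X))\le\eta. \tag{8}$$

### 3.1 The Initial Set

**Lemma 3.1** *In $O(nd^2)$ operations one can find an affinely spanning set $X_0\subseteq S$ with $|X_0|\le2d$ and $\operatorname{vol}\mathrm{MVEE}(S)\le d^{d/2}\operatorname{vol}\mathrm{MVEE}(X_0)$.*

**Proof.** For $i=1,\dots,d$, choose $w_i\ne0$ orthogonal to $v_1,\dots,v_{i-1}$. Let $p_i^+$ and $p_i^-$ maximize and minimize $w_i^Tz$ over $S$, and put $v_i=p_i^+-p_i^-$. By Assumption 2.1 we can scale $w_i$ so that $w_i^Tv_i=1$. Each step costs $O(nd)$ if we maintain the orthogonal projector onto $\{v_1,\dots,v_{i-1}\}^\perp$. Let $X_0$ consist of the points $p_i^\pm$.

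The matrix $(w_i^Tv_j)$ is triangular with unit diagonal. Hence $X_0$ spans, and we may use $w_1^Tz,\dots,w_d^Tz$ as coordinates. In these coordinates $\det[v_1\cdots v_d]=1$, and $S$ lies in a unit cube, hence in a ball of radius $\sqrt d/2$. Write $\mathrm{MVEE}(X_0)$ as in (1). Then $|Av_j|\le2$ for all $j$, so Hadamard's inequality gives $\det A\le2^d$. The ratio of the two volumes is thus at most $(\sqrt d/2)^d\,2^d$. ∎

### 3.2 Adding a Point

For a working set $X$, define

$$h(X):=d\epsilon+\log\frac{\operatorname{vol}\mathrm{MVEE}(S)}{\operatorname{vol}\mathrm{MVEE}(X)}\ \ge\ d\epsilon.$$

**Lemma 3.2** *Suppose that step 5 adds $p$ to $X$, and let $h=h(X)$ and $h'=h(X\cup\{p\})$. Then*

$$1\le15(h-h')+240d^2\Big(\frac1{h'}-\frac1h\Big). \tag{9}$$

**Proof.** Let $F=\mathrm{MVEE}(X)$ and $F'=\mathrm{MVEE}(X\cup\{p\})$. Write $r_E(p)=1+\delta$, so that $\delta>\epsilon/2=4\eta$. By (5) and (8), $r_F(p)\ge(1+\delta)/(1+\eta)>1$. Since $r_{F'}(p)\le1$, applying (7) to $F'$ gives

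$$2\sqrt{h-h'}\ \ge\ \sigma(F',F)\ \ge\ 1-\frac1{r_F(p)}\ \ge\ \frac{\delta-\eta}{1+\delta}\ \ge\ \frac{3\delta}{4(1+\delta)}.$$

Hence $1\le\frac{64}9(h-h')(1+1/\delta)^2\le15(h-h')(1+1/\delta^2)$.

On the other hand, $S\subseteq(1+\delta)E$, so $h\le d\epsilon+d\delta+\eta^2/4\le4d\delta$. Therefore $1/\delta^2\le16d^2/h^2\le16d^2/(hh')$. Substituting this bound gives (9). ∎

### 3.3 Core Set Size and Running Time

**Theorem 3.1** *For every $\epsilon>0$, there is a core set $X\subseteq S$ with $|X|\le k:=\lceil6d+4d/\epsilon\rceil$.*

**Proof.** If $n\le k$, take $X=S$. Otherwise, among the affinely spanning $k$-point subsets of $S$, choose $X$ so that $F=\mathrm{MVEE}(X)$ has the largest volume. Some $x\in X$ has weight $u_x\le1/k$ in Lemma 2.2.

Suppose that $p\in S$ lies outside $F$, and exchange $x$ for $p$. The set $(X\setminus\{x\})\cup\{p\}$ lies in an ellipsoid $E$ with $\operatorname{vol}E\le\operatorname{vol}F$. If the set spans, this follows from the choice of $X$. If not, the set lies in ellipsoids of arbitrarily small volume.

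Put $\sigma=\sigma(E,F)$. We have $r_E\le1$ on $X\setminus\{x\}$, and $r_E(x)\le1+\sigma$ by (5). So (6) gives

$$\sigma^2\le\frac{2d}k(2\sigma+\sigma^2),\qquad\text{whence}\qquad\sigma\le\frac{4d}{k-2d}\le\frac\epsilon{1+\epsilon}.$$

By (5) again, $(1-\sigma)r_F(p)\le r_E(p)\le1$. Thus $r_F(p)\le1+\epsilon$, which is (2). ∎

**Theorem 3.2** *Let $0<\epsilon\le1$ and $\alpha=d\log d+d/\epsilon$. Algorithm 1 returns a core set of size $O(\alpha)$ and a $(1+\epsilon)$-approximation to $\mathrm{MVEE}(S)$ in*

$$O\Big(nd^2\alpha+\alpha^{4.5}\log\frac\alpha\epsilon\Big)$$

*operations in the real number model.*

**Proof.** Sum (9) over the first $T$ executions of step 5. Both terms telescope. Since $h\ge d\epsilon$ throughout and $h(X_0)\le d\epsilon+\frac d2\log d$ by Lemma 3.1, we get

$$T\le\tfrac{15}2\,d\log d+240\,d/\epsilon.$$

So the algorithm stops after $O(\alpha)$ iterations, and $|X|\le2d+T=O(\alpha)$. In each iteration, step 2 costs $O(\alpha^{3.5}\log\frac\alpha\epsilon)$ and step 3 costs $O(nd^2)$. Together with Lemma 3.1, this gives the running time.

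Let $F=\mathrm{MVEE}(X)$ at termination, and note that $(1+\epsilon/2)/(1-\eta)\le1+\epsilon$. If $z\in S$ lies outside $F$, then (5) and (8) give $(1-\eta)r_F(z)\le r_E(z)\le1+\epsilon/2$. Hence $r_F(z)\le1+\epsilon$, and $X$ is a core set. Finally, the returned ellipsoid contains $S$. Since $1+\eta^2/4\le(1-\eta)^{-d}$, its volume is at most $(1+\epsilon)^d\operatorname{vol}F\le(1+\epsilon)^d\operatorname{vol}\mathrm{MVEE}(S)$. ∎

## 4 Discussion

Theorems 3.1 and 3.2 recover the existence and complexity results of [10]. The existence proof needs no initialization or iteration. In the analysis of the algorithm, (7) replaces the dual update estimates, and one telescoping sum replaces the rounds. The same inequality covers the error of the subroutine, whose output is treated as exact in [10]. We have not optimized the constants.

The two theorems give different sizes. For $\epsilon\le1$, core sets of size $O(d/\epsilon)$ exist, while our bound for the set returned by Algorithm 1 is still $O(d\log d+d/\epsilon)$, with the running time of [10]. The proof of Theorem 3.1 uses only that no single exchange enlarges $\mathrm{MVEE}(X)$, so it applies to every local maximizer. We make no claim about the time needed to reach one.

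Theorem 3.1 also holds for an infinite compact spanning set $S$, such as a finite union of balls or ellipsoids. The infimum of the volumes of the ellipsoids containing a $k$-tuple is upper semicontinuous on $S^k$, so it attains a positive maximum. If a maximizing tuple has repetitions, we add points until it has $k$ distinct ones. The exchange argument then applies unchanged.
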